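# Random Walk Graph Kernels on Evolving Graphs in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random walk kernel compares two graphs by counting their common walks. On general graphs, known methods for the unnormalized kernel need time polynomial in the size of the graph after each change.

We propose DARK, a set of algorithms that maintain a small sketch of a graph under edge insertions, edge deletions and label changes, in polylogarithmic amortized time. Any two sketches give the kernel with a proven error bound. The graphs may be directed, weighted and labeled, and nothing is assumed about their ranks or degrees.

The same update time holds for two general problems on nonnegative matrices $A$: approximating submatrices of $(I-A)^{-1}$ when $\|A\|$ is bounded away from 1, and approximating $\|A\|$ within a factor $1+\epsilon$. The algorithms are randomized and assume that the updates do not depend on their random choices.

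## 1 Introduction

Web graphs, communication networks and patient records change one link at a time. How similar is the present graph to an earlier snapshot, or to a reference graph? Can we keep the answer current without reading the graph again?

Kang, Tong and Sun [13] made the random walk kernel practical by replacing each graph with a low rank approximation, and they left evolving graphs as an open direction. Tracking the low rank factors [14] costs time at least linear in the number of nodes per step, and its error depends on the discarded spectrum. Even the convergence threshold of the kernel is difficult to track, since it depends on the largest eigenvalues. Adil and Saranurak [2] asked whether a largest eigenvalue can be maintained in polylogarithmic time, and they achieved this for decreasing updates of a positive semidefinite matrix.

We solve both problems for graphs under insertions and deletions, using nonnegativity in place of low rank. We divide the edges by age into logarithmically many buckets. Each bucket keeps a sampled inverse on the recently touched nodes, computed from the sample of the preceding bucket. Such hierarchies usually multiply the number of updates at every level, which leads to $n^{o(1)}$ time. In ours, samples are never redrawn, and touching a node adds at most one node per level. Both the costs and the errors therefore add across levels.

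Our contributions are the following. The first three take amortized time $(\log N/\epsilon\delta)^{O(1)}$ per update, where $N$ bounds the size of the input.

1. **Kernel.** We maintain sketches that give the labeled kernel within $\epsilon\|p\|\|q\|$ whenever $c\|A_1\|\|A_2\|\le 1-\delta$ (Theorem 5.1). For uniform starting and stopping probabilities and boundedly many fixed labels, the error is relative.
2. **Inverse.** For any nonnegative $A$ with $\|A\|\le1-\delta$, we return any principal submatrix of $(I-A)^{-1}$ within $\epsilon$ in spectral norm, in amortized time nearly linear in its order (Theorem 4.3).
3. **Norm.** We maintain $\|A\|$ within a factor $1+\epsilon$. For an undirected graph this is its largest eigenvalue (Theorem 4.2).
4. **Limits.** A subpolynomial dependence on $1/\epsilon$ or $1/\delta$ would detect triangles in almost quadratic time (Theorem 6.1).

Section 2 gives the preliminaries. Sections 3, 4 and 5 treat the inverse, the norm and the kernel, and Section 6 proves the limits. Section 7 reviews related work, and Section 8 concludes.

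## 2 Preliminaries; Kernels on Evolving Graphs

| Symbol | Definition |
|---|---|
| $n$, $A$ | number of nodes, weighted adjacency matrix |
| $c$, $p$, $q$ | decay factor, starting vector, stopping vector |
| $\epsilon,\delta\in(0,1)$ | accuracy, convergence margin |
| $N$ | known bound on $n$, $1/\epsilon$, $1/\delta$ and the number of operations |
| $L$ | $\lfloor\log_2N\rfloor+1$ |
| poly | $(\log N/\epsilon\delta)^{O(1)}$ |
| $\Vert\cdot\Vert$, $\rho(\cdot)$ | Euclidean or spectral norm, spectral radius |
| $X[S]$ | principal submatrix of $X$ on the node set $S$ |

Table 1: Symbols.

### 2.1 Definition

Let $G_i$, for $i=1,2$, have adjacency matrix $A_i$ and fixed nonnegative vectors $p_i,q_i\neq0$. Let $\Pi_i^{\sigma}$ be the diagonal projection onto its nodes with label $\sigma$.

DEFINITION 1. (RANDOM WALK KERNEL [13, 19]) *Put $\Pi=\sum_\sigma\Pi_1^\sigma\otimes\Pi_2^\sigma$, $W=\Pi(A_1^T\otimes A_2^T)$, $p=p_1\otimes p_2$ and $q=q_1\otimes q_2$. Then*
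$$k(G_1,G_2)=q^T(I-cW)^{-1}\Pi p .$$

We compare two graphs only when
$$c\|A_1\|\|A_2\|\le1-\delta. \tag{2.1}$$
For unlabeled undirected graphs, this is the usual convergence condition with a margin $\delta$. In general it is sufficient for convergence. Expanding the inverse gives
$$k(G_1,G_2)=\sum_{s\ge0}c^s\sum_{\sigma_0,\dots,\sigma_s}\ \prod_{i=1,2}p_i^T\Pi_i^{\sigma_0}A_i\Pi_i^{\sigma_1}\cdots A_i\Pi_i^{\sigma_s}q_i . \tag{2.2}$$

### 2.2 Model and Tools

The graph starts with no arcs. An *update* inserts or deletes an arc of positive weight, or an undirected edge, regarded as two opposite arcs. Weights of parallel arcs add. An *operation* is an update or a query, and operations occur at times $1,2,\dots$. The sequence is revealed online but is independent of the algorithm's randomness.

Real arithmetic and drawing a uniform real take unit time. Data attached to a node are created on first use. "With high probability" means with probability at least $1-N^{-a}$, for any desired constant $a$. Time bounds hold on the same event. When we run an algorithm on a derived graph, we replace $N$ by a fixed power of $N$.

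We often use two facts. If $|X|\le Y$ entrywise, then $\|X\|\le\|Y\|$. The spectral radius of a nonnegative matrix is one of its eigenvalues.

We also use the matrix Bernstein inequality [18, Theorem 1.6]. Let $M_i$ be independent centered $n\times n$ matrices with $\|M_i\|\le R$, and let $\sum\mathbb E M_iM_i^T$ and $\sum\mathbb E M_i^TM_i$ have norm at most $v$. Then
$$\Pr\Big[\big\|\textstyle\sum_iM_i\big\|\ge\eta\Big]\le2n\exp\Big(-\frac{\eta^2}{2v+2R\eta/3}\Big). \tag{2.3}$$

### 2.3 Existing Methods

**Sampling.** For row normalized matrices, the kernel can be estimated by simulating walks at query time [12], so updates cause little difficulty. In the unnormalized case a simulated walk carries the product of its degrees as a weight, and a degree can be as large as $\|A\|^2$. This is the case we address.

**Algebraic Methods.** Dynamic matrix inversion [7, 16] is exact and allows negative entries, but it takes polynomial time per update. The bound in [7] is $O(n^{1.407})$, before later progress on matrix multiplication.

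| Task | Earlier time per update | DARK |
|---|---|---|
| Unnormalized kernel | at least linear [9, 13, 14] | poly |
| $(I-A)^{-1}$ | polynomial, exact [7, 16] | poly, error $\epsilon$ |
| Largest eigenvalue | polynomial [7]; polylogarithmic for decreasing semidefinite updates [2] | poly, insertions and deletions |

Table 2: Comparison. The last column is for nonnegative matrices.

## 3 Proposed Method: Inverse

### 3.1 Sampling a Product (DARK-P)

DEFINITION 2. (STREAM) *A stream $X$ is a growing list of arcs with positive weights. Each arc has an arrival time and a death time, possibly infinite. A death is announced when it happens, or on arrival if it is already past. We write $X^{t,\tau}$ for the matrix of the arcs that arrive by time $t$ and die after time $\tau$, and $X^{\rm all}$ for the matrix of all the arcs.*

Our first tool writes each weight in terms of a forward probability and a backward probability. Neither is ever revised.

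LEMMA 3.1. (ONLINE SCHUR TEST) *Suppose $\|X^{\rm all}\|\le C$, and put $\Lambda=C\ln(4n)$. When an arc $e$ of weight $w_e$ arrives, $O(1)$ arithmetic operations produce $P_e,Q_e>0$ such that $w_e=\Lambda\sqrt{P_eQ_e}$ and, for every node $u$,*
$$\sum_{e\text{ leaves }u}P_e\le1,\qquad\sum_{e\text{ enters }u}Q_e\le1 .$$

*Proof.* Keep two vectors $x,y$, initially equal to the all-ones vector $\mathbf 1$. When $e=(u,v)$ arrives, put $\alpha=w_e/2C\le1/2$ and solve
$$x'=x_u+\alpha y',\qquad y'=y_v+\alpha x' .$$
Set $P_e=w_ey'/(\Lambda x')$ and $Q_e=w_ex'/(\Lambda y')$. Then replace $x_u,y_v$ by $x',y'$.

The coordinates only grow. Hence the final vectors satisfy $x\le\mathbf 1+X^{\rm all}y/2C$ and $y\le\mathbf 1+(X^{\rm all})^Tx/2C$ entrywise. Taking norms gives $\|x\|,\|y\|\le2\sqrt n$. At each step,
$$\Lambda P_e=2C(1-x_u/x')\le2C\ln(x'/x_u).$$
Over the arcs leaving $u$, these terms telescope to at most $2C\ln(2\sqrt n)=\Lambda$. The argument for $Q$ is the same. □

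For a path $\gamma$, let $w(\gamma)$, $P(\gamma)$ and $Q(\gamma)$ be the corresponding products over its arcs.

---

**Algorithm 1** DARK-P: sampled product

**Input:** streams $X_1,X_2,X_3$, a bound $C\ge1$, an accuracy $\eta\le1$.
**Output:** a stream $Z$.

1. Apply Lemma 3.1 to each $X_i$. At each node, the outgoing arcs of $X_i$ take consecutive subintervals of $[0,1)$ of lengths $P_e$, in order of arrival. The incoming arcs do the same in a second copy of $[0,1)$, with lengths $Q_e$.
2. When a node first appears, give it $d$ forward and $d$ backward tokens, where $d=\Theta(\Lambda^6\eta^{-2}\log N)$. Each token draws independent uniform $r_1,r_2,r_3\in[0,1)$.
3. For $i=1,2,3$, a forward token follows the outgoing arc of $X_i$ whose interval contains $r_i$. A backward token uses incoming arcs, for $i=3,2,1$. If no such arc has arrived, the token waits. Tokens ignore deaths.
4. When a token completes a path $\gamma$, output an arc from the start of $\gamma$ to its end, with weight
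$$g_\gamma=\frac{w(\gamma)}{d\,(P(\gamma)+Q(\gamma))}.$$
Its death time is the least death time on $\gamma$. Its *owner* is the node where the token was created.

---

THEOREM 3.1. (CORRECTNESS OF DARK-P) *Suppose the inputs are independent of the tokens and $\|X_i^{\rm all}\|\le C$ for each $i$. With high probability, for all $t,\tau\le N$,*
$$\|Z^{t,\tau}-X_1^{t,\tau}X_2^{t,\tau}X_3^{t,\tau}\|\le\eta .$$
*Each node owns at most $2d$ output arcs. The time is logarithmic per input arc and per token.*

*Proof.* Fix the inputs and $t,\tau$. Consider the paths whose three arcs arrive by $t$ and die after $\tau$. The expected number of tokens completing such a path $\gamma$ is $d(P(\gamma)+Q(\gamma))$. Thus $Z^{t,\tau}$ has the stated mean.

The tokens contribute independent matrices $M$, each with at most one nonzero entry. Since $w(\gamma)=\Lambda^3\sqrt{P(\gamma)Q(\gamma)}$, this entry is at most $\Lambda^3/2d$. The matrix $\sum\mathbb E MM^T$ is diagonal, and its entry at $u$ is
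$$\sum_{\gamma\text{ from }u}d(P(\gamma)+Q(\gamma))g_\gamma^2=\frac{\Lambda^6}d\sum_{\gamma\text{ from }u}\frac{P(\gamma)Q(\gamma)}{P(\gamma)+Q(\gamma)}\le\frac{\Lambda^6}d\sum_{\gamma\text{ from }u}P(\gamma)\le\frac{\Lambda^6}d .$$
Using $Q$ gives the same bound for $\sum\mathbb E M^TM$. Centering only decreases these two matrices in the semidefinite order. By (2.3), the failure probability is at most $2n\exp(-d\eta^2/3\Lambda^6)$. Take a union bound over $t$ and $\tau$.

Waiting tokens are kept in priority queues keyed by their next random number, and each token moves at most three times. An output arc registers with its three input arcs, so announcing deaths costs $O(1)$ per output arc. □

### 3.2 The Hierarchy (DARK-I)

For $b\ge1$, let $z(b)$ be the largest power of two dividing $b$, and put $b^-=b-z(b)$. *Bucket* $b$ holds the arcs inserted at times $b^-+1,\dots,b$. Its *parent* is $b^-$, and it is *live* at the times $b\le t<b+z(b)$. Its *depth* is the number of ones in the binary expansion of $b$, which is at most $L$. The root $0$ is empty and always live. The buckets live at time $t$ form the chain $t,t^-,t^{--},\dots,0$.

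Let $A_b^\tau$ be the matrix of all arcs inserted by time $b$ and not deleted by time $\tau$. It decreases with $\tau$, and $A_t^t$ is the current adjacency matrix.

An update *names* its endpoints, and a query names a set $T$ of nodes. Let $S_b^t$ be the set of nodes named at times $b^-+1,\dots,t$. For the root it is the set of all nodes. Note that $S_b^t\subseteq S_{b^-}^t$.

A bucket may be *activated* at a time $a_b$ when it is live and its parent is active. It then stays active while it is live. The activation is *legal* if
$$\|A_b^{a_b}\|\le1-\delta .$$
The root is always active. Its stream $H_0$ consists of one permanent loop of weight 1 at each node, owned by that node.

We use the parameters
$$\theta=\frac{\epsilon\delta^2}{32L},\qquad C=\frac3\delta,\qquad\eta=\frac{\theta\delta}{4\ell},$$
where $\ell$ is the least integer with $8\delta^{-2}(1+\delta/4)^{-\ell}\le\theta/2$.

---

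**Algorithm 2** DARK-I: the streams of an active bucket $b$

**Input:** the stream $H_{b^-}$ and the arcs of bucket $b$.
**Output:** a stream $H_b$.

1. Let $B$ consist of the arcs of bucket $b$ that are present at time $a_b$. Each dies when it is deleted.
2. Let $Y$ consist of the arcs of $H_{b^-}$ that die after $a_b$. Each enters $Y$, keeping its owner, once it has arrived and both its ends are in $S_b^t$.
3. Put $Z_0=Y$. For $i=1,\dots,\ell$, put $Z_i=Y\cup\text{DARK-P}(Y,B,Z_{i-1})$, with fresh tokens.
4. Put $H_b=Z_\ell$.

---

At each time we process the live buckets from the root down, and within a bucket in the order above. A query $T$ at time $t$ is answered by $H_t^{t,t}[T]$. If $\|A\|\le1-\delta$ at all times, then $a_b=b$ is legal for every $b$.

THEOREM 3.2. (CORRECTNESS OF DARK-I) *Suppose the activations are legal and independent of the tokens. With high probability, for every bucket $b$, every time $t$ at which it is active, and every $\tau\ge a_b$,*
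$$\big\|H_b^{t,\tau}[S]-(I-A_b^\tau)^{-1}[S]\big\|\le\epsilon,\qquad S=S_b^t .$$

*Proof.* We show by induction on the depth $h$ that the sample is an exact inverse for a nearby matrix:
$$H_b^{t,\tau}[S]=(I-A_b^\tau-E)^{-1}[S]\quad\text{for some real }E\text{ with }\|E\|\le8h\theta. \tag{3.1}$$
Here $E$ may depend on $b,t,\tau$. This suffices, because $\|E\|\le\epsilon\delta^2/4$, so the two inverses differ by at most $\|E\|\cdot\frac1\delta\cdot\frac4{3\delta}\le\epsilon$.

For the root take $E=0$. For another bucket, fix $t,\tau$, drop the superscripts, and regard matrices supported on $S$ as $S\times S$ matrices. Put $A'=A_{b^-}^\tau$ and $A=A_b^\tau=A'+B$. Legality gives $\|A\|\le1-\delta$. By induction, $Y=(I-A'-E')^{-1}[S]$ with $\|E'\|\le8(h-1)\theta\le\delta/4$.

*Step 1: the exact series.* For complex $\xi$ with $|\xi|\le1+\delta/4$, we have $|A'+\xi B|\le(1+\delta/4)A$ entrywise. Hence $\|A'+\xi B+E'\|\le1-\delta/2$. So
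$$R(\xi)=(I-A'-\xi B-E')^{-1}$$
is analytic on this disc and has norm at most $2/\delta$. Its $i$th Taylor coefficient is $R(0)(BR(0))^i$. Since $B$ is supported on $S$, the restriction of this coefficient to $S$ is $Y(BY)^i$. Cauchy's estimate gives
$$\|Y(BY)^i\|\le\frac2\delta\Big(1+\frac\delta4\Big)^{-i},\qquad K:=R(1)[S]=\sum_{i\ge0}Y(BY)^i . \tag{3.2}$$
As $\|B\|\le1$, we also have $\|(YB)^i\|\le2/\delta$ for all $i\ge0$.

*Step 2: the sampled series.* Suppose the first $i$ calls of DARK-P satisfy the conclusion of Theorem 3.1. Then $Z_j=Y+YBZ_{j-1}+\Xi_j$ with $\|\Xi_j\|\le\eta$ for $j\le i$. Therefore
$$Z_i=\sum_{j=0}^iY(BY)^j+\sum_{j=1}^i(YB)^{i-j}\Xi_j .$$
The first sum lies entrywise between $0$ and $K$, so its norm is at most $2/\delta$. The second has norm at most $2\ell\eta/\delta=\theta/2$. Thus $\|Z_i\|\le C$.

Every arc in the streams of this bucket dies after $a_b$. Taking $\tau=a_b$ and the last active time $t$ therefore shows that $Y^{\rm all}$, $B^{\rm all}$ and $Z_i^{\rm all}$ have norm at most $C$. These streams depend only on the operations, the activation times and the tokens of preceding calls. So Theorem 3.1 applies to call $i+1$. A union bound covers all calls in all buckets. By (3.2) and the choice of $\ell$, the matrix $H=Z_\ell$ satisfies $\|H-K\|\le\theta$.

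*Step 3: moving the error into $E$.* Put $X=A+E'$, so that $\|X\|<1$. For $x=(I-X)y$,
$$x^T(I-X)^{-1}x-\tfrac12\|x\|^2=\tfrac12\big(\|y\|^2-\|Xy\|^2\big)\ge0 .$$
Hence $x^TKx\ge\|x\|^2/2$ and $x^THx\ge\|x\|^2/4$ for $x$ supported on $S$. It follows that $\|K^{-1}\|\le2$ and $\|H^{-1}\|\le4$. So $\Delta=K^{-1}-H^{-1}=K^{-1}(H-K)H^{-1}$ has norm at most $8\theta$.

The block of $I-X$ outside $S$ is invertible, and $K^{-1}$ is the Schur complement of $I-X$ onto $S$. Subtracting $\Delta$ from the $S\times S$ block of $I-X$ changes this Schur complement to $H^{-1}$. This proves (3.1) with $E=E'+\Delta$. □

THEOREM 3.3. (TIME COMPLEXITY OF DARK-I) *DARK-I takes amortized time $O(\epsilon^{-2}(\log N/\delta)^{15})$ per named node.*

*Proof.* Every arc of $Y$, $Z_i$ and $H_b$ is owned by one of its ends. Each $Z_i$ consists of $Y$ and the output of one call. By induction on the depth, a node owns at most $1+2dL$ arcs in any of these streams.

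To form $Y$, we inspect only the arcs of $H_{b^-}$ owned by nodes of $S_b^t$, including those that arrive later. An inspected arc whose other end is not yet in $S_b^t$ waits in a list at that end. Deaths are passed along pointers, and their cost is charged to the arcs that receive them. If $S_b$ denotes the final set, bucket $b$ costs
$$O\big(\ell\,(dL|S_b|+z(b))\log N\big).$$

Among buckets with the same $z(b)$, the time intervals $(b-z(b),b+z(b))$ are disjoint. So each operation is charged by at most $L$ buckets, and each named node costs $O(\ell dL^2\log N)$. Finally, $\ell=O(\delta^{-1}\log N)$ and $d=O(\epsilon^{-2}\delta^{-14}\log^{11}N)$. □

## 4 Proposed Method: Norm

We now drop the assumption that $\|A\|$ stays small. Since $A_b^\tau$ only decreases, a bucket can wait until its activation is legal. It remains to recognize that moment without using the tokens whose accuracy is at stake.

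### 4.1 A Test for Legality

LEMMA 4.1. *Let $A',B,Y$ be nonnegative matrices that only lose arcs. Suppose that at all times $A'$ and $B$ are symmetric, $\|A'\|\le1-\delta$, $B$ is supported on $S$, and*
$$\|Y-(I-A')^{-1}[S]\|\le\delta/32 .$$
*There is a deterministic test, reading only $Y$ and $B$, with two properties.*

1. *If it has accepted, then $\|A'+B\|<1$.*
2. *If $\|A'+B\|\le1-\delta$, then it has accepted.*

*Its total time is $O(\delta^{-1}\log N)$ per node of $S$ and per initial arc of $Y$ and $B$.*

*Proof.* Put
$$\hat Y=\Big(1+\frac\delta8\Big)\frac{Y+Y^T}2,\qquad M=\begin{pmatrix}0&\hat Y\\B&0\end{pmatrix},\qquad\beta=1+\frac\delta{16},\qquad\Omega=\frac{200n}{\delta^3}.$$
Keep a vector $x$, initially $\Omega\mathbf 1$, together with $Mx$. While some coordinate has $x_i>\beta(1+(Mx)_i)$, lower it to $1+(Mx)_i$. Accept once every coordinate has been lowered. A coordinate stays at least 1, so it changes $O(\delta^{-1}\log\Omega)$ times. Each change scans one column of $M$, which gives the time bound.

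The eigenvalues of $Y_*=(I-A')^{-1}[S]$ lie in $[1/2,1/\delta]$. Hence $(Y+Y^T)/2$ lies between $(1-\delta/16)Y_*$ and $(1+\delta/16)Y_*$ in the semidefinite order, and
$$Y_*\preceq\hat Y\preceq(1+\delta/4)Y_* .$$
For a positive definite $U$ with nonnegative entries, $\rho(UB)$ is the largest eigenvalue of $U^{1/2}BU^{1/2}$. Equivalently, it is the least $r\ge0$ with $B\preceq rU^{-1}$. Also, $Y_*B$ and $(I-A')^{-1}B$ have the same nonzero eigenvalues. So if $r_*$ is the least $r\ge0$ with $B\preceq r(I-A')$, then
$$r_*\le\rho(\hat YB)=\rho(M)^2\le(1+\delta/4)r_* . \tag{4.1}$$

*Property 1.* Both $M$ and $x$ only decrease, so a lowered coordinate keeps satisfying $x_i\ge1+(Mx)_i$. After acceptance, $Mx<x$ entrywise, and so $\rho(M)<1$. By (4.1), $r_*<1$. Thus $I-A'-B\succ0$, and $\|A'+B\|<1$ because $A'+B$ is symmetric and nonnegative.

*Property 2.* Since $I-A'\preceq2I$, we have $B\preceq I-A'-\delta I\preceq(1-\delta/2)(I-A')$. By (4.1), $\rho(\hat YB)\le1-\delta/4$.

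The eigenvalues of $\hat Y$ lie in $[1/2,2/\delta]$, and conjugation by $\hat Y^{1/2}$ makes $\hat YB$ symmetric. Together with $\|M\|\le2/\delta$, this gives
$$\|M^j\|\le4\delta^{-2}(1-\delta/4)^{\lfloor j/2\rfloor}.$$
When the loop stops, $x\le\beta(\mathbf 1+Mx)$. As $\beta^2(1-\delta/4)\le1-\delta/8$, we may iterate to get $x\le\sum_{j\ge0}\beta^{j+1}M^j\mathbf 1$. Hence $\|x\|\le96\sqrt{2n}/\delta^3<\Omega$, and every coordinate has been lowered. □

### 4.2 Filtering (DARK-F)

We may assume that the graph is undirected. Otherwise, replace each arc $(u,v)$ by an edge between a left copy of $u$ and a right copy of $v$. This preserves the norm of every subgraph.

---

**Algorithm 3** DARK-F: a subgraph of bounded norm

**Input:** an evolving graph $G$, a threshold $\lambda>0$, an accuracy $\epsilon$.
**Output:** an evolving subgraph $G'$.

1. Put $\delta=\epsilon/(L+1)$, and $\lambda_j=\lambda(1-\delta)^{L-j}$ for every integer $j$.
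2. For $j=0,\dots,L$, run an independent copy of DARK-I on $A/\lambda_j$, with margin $\delta$ and accuracy $\delta/32$. Process the copies in this order. In copy 0, only the root is active.
3. For $j\ge1$, let $t_0$ be the first time at which $b$ is live and $b^-$ is active in copy $j-1$. Start the test of Lemma 4.1 at $t_0$. At time $\tau$, its input $Y$ is $H_{b^-}^{t_0,\tau}[S_b^b]$ from copy $j-1$. Its input $B$ is the surviving part of bucket $b$, divided by $\lambda_{j-1}$.
4. Activate $b$ in copy $j$ once this test has accepted and $b^-$ is active in copy $j$.
5. Let $G'$ consist of the surviving edges of the live buckets that are active in copy $L$. Report its deletions before its insertions.

---

THEOREM 4.1. (CORRECTNESS AND TIME COMPLEXITY OF DARK-F) *With high probability, $G'$ always has norm at most $\lambda$, and $G'=G$ whenever $\|A\|\le(1-\epsilon)\lambda$. An update causes $O(L)$ amortized changes to $G'$ and takes $(\log N/\epsilon)^{O(1)}$ amortized time.*

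*Proof.* We show by induction on $j$ that Theorem 3.2 applies to copy $j$. Copy 0 is exact. Fix the tokens of all copies before $j$, and suppose these copies are correct. This fixes the activation times of copy $j$.

By Theorem 3.2 for copy $j-1$, the tests of step 3 satisfy the hypotheses of Lemma 4.1, with $A'=A_{b^-}^\tau/\lambda_{j-1}$. So an activation in copy $j$ implies $\|A_b^{a_b}\|<\lambda_{j-1}=(1-\delta)\lambda_j$. It is therefore legal, which completes the induction.

The active live buckets of copy $L$ form an initial part of the chain from the root. So $G'$ has the matrix $A_b^t$ for the deepest such $b$, and its norm is at most $\lambda$. Each intermediate state is a subgraph of the old or of the new $G'$.

Next we claim that a live bucket $b$ of depth $h\le j$ is active in copy $j$ whenever $\|A_b^t\|\le\lambda_{j-h-1}$. This is clear for $h=0$. For $h\ge1$, we have $A_{b^-}^t\le A_b^t$. By induction on $h$, the parent is active in copies $j-1$ and $j$. Moreover $\|A_b^t\|\le\lambda_{j-2}=(1-\delta)\lambda_{j-1}$, so the test has accepted. This proves the claim. Take $b=t$ and $j=L$. Since $\lambda_{-1}\ge(1-\epsilon)\lambda$, we get $G'=G$ whenever $\|A\|\le(1-\epsilon)\lambda$.

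Each bucket is tested and activated at most once per copy, and it causes $O(z(b))$ changes to $G'$. The bounds follow from Lemma 4.1 and the charging in Theorem 3.3. □

THEOREM 4.2. (DYNAMIC NORM) *For weights in $[1,N]$, we can maintain $\lambda$ with $\|A\|\le\lambda\le(1+\epsilon)\|A\|$, with high probability, in amortized time $(\log N/\epsilon)^{O(1)}$.*

*Proof.* If there are no arcs, output 0. Otherwise $1\le\|A\|\le N^2$. Run DARK-F with accuracy $\epsilon/4$ for every power of $1+\epsilon/4$ in $[1,2N^2]$, and output the least threshold with $G'=G$. Equality is checked by counting arcs. The output lies between $\|A\|$ and $\frac{1+\epsilon/4}{1-\epsilon/4}\|A\|\le(1+\epsilon)\|A\|$. □

THEOREM 4.3. (DYNAMIC INVERSE) *A nonnegative matrix $A$ can be maintained under arbitrary updates in amortized time* poly. *A query $T$ takes amortized time $|T|\cdot{\rm poly}$ and returns a sparse matrix $H$. With high probability, every query made when $\|A\|\le1-\delta$ satisfies*
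$$\|H-(I-A)^{-1}[T]\|\le\epsilon .$$

*Proof.* Run DARK-F with threshold $1-\delta/2$ and accuracy $\delta/2$. Pass $G'$ and the queries to an independent DARK-I with margin $\delta/2$ and $a_b=b$. These activations are legal. When $\|A\|\le1-\delta\le(1-\delta/2)^2$, we have $G'=G$. Apply Theorems 3.2 and 3.3. The answer is read from the arcs owned by $T$. □

## 5 Proposed Method: Labeled Kernel

### 5.1 Signed Walk Sums

A *sign table* $\chi$ assigns an independent uniform sign $\chi_j(\sigma)$ to each position $j\ge0$ and each label $\sigma$. Its entries are drawn on first use. For a given graph, let $D_j=\sum_\sigma\chi_j(\sigma)\Pi^\sigma$, and define
$$F_s(\chi,\lambda)=\frac{p^T}{\|p\|}\,D_0\,\frac A\lambda\,D_1\cdots\frac A\lambda\,D_s\,\frac q{\|q\|},$$
where $p,q$ are the vectors of that graph. If $\|A\|\le\lambda$, then $|F_s|\le1$.

LEMMA 5.1. *For fixed $s,\chi,\lambda,\zeta$, we can maintain a number in $[-1,1]$ that, with high probability, is within $\zeta$ of $F_s$ whenever $\|A\|\le\lambda$. The amortized time is $((s+1)\log N/\zeta)^{O(1)}$ per node, update and label change.*

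*Proof.* Write $F_s=X_1\cdots X_r$ with the $r=2s+3$ displayed factors. Split each factor into its positive and negative parts, $X=X^+-X^-$, and put
$$\hat X=\begin{pmatrix}X^+&X^-\\X^-&X^+\end{pmatrix}.$$
Passing to sums and differences of the two blocks turns $\hat X$ into $|X|\oplus X$. So $\|\hat X_i\|\le1$ when $\|A\|\le\lambda$. Also, $F_s$ is the difference of the two entries in the first row of the $2\times2$ matrix $\hat X_1\cdots\hat X_r$.

Form a graph with layers $0,\dots,r$, whose arcs from layer $i-1$ to layer $i$ are given by $(1-\frac1{2r})\hat X_i$. Its matrix $\hat A$ has norm at most $1-\frac1{2r}$ when $\|A\|\le\lambda$. The block of $(I-\hat A)^{-1}$ from the first layer to the last is $(1-\frac1{2r})^r\hat X_1\cdots\hat X_r$, and this scalar factor is at least $1/2$.

Query these four nodes using Theorem 4.3 with accuracy $\zeta/4$. Take the difference, rescale it, and clip it to $[-1,1]$. An update or a label change alters $O(r)$ arcs of the layered graph. □

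### 5.2 The Sketch (DARK-L)

Put $\zeta=\epsilon\delta/8$, $s_0=\lceil(2/\delta)\ln(1/\zeta)\rceil$ and $J=\Theta(\zeta^{-2}\log N)$. All graphs share $J$ independent sign tables $\chi^1,\dots,\chi^J$.

---

**Algorithm 4** DARK-L: sketch and comparison

**Input:** evolving labeled graphs with weights in $[1,N]$.
**Output:** a sketch of each graph, and kernel estimates.

1. For each graph, run Theorem 4.2 with accuracy $\delta/4$. Call its output $\lambda$.
2. Run Lemma 5.1 for each $s\le s_0$, each sign table, and each of the $O(\delta^{-1}\log N)$ possible positive values of $\lambda$.
3. The sketch consists of the current $\lambda$ and the estimates $\hat F_{s,j}$ of $F_s(\chi^j,\lambda)$. If $\lambda=0$, keep only $s=0$, which does not depend on $\lambda$.
4. Given two sketches and a decay factor $c$, return
$$\hat k=\|p\|\|q\|\sum_{s=0}^{s_0}(c\lambda_1\lambda_2)^s\,\frac1J\sum_{j=1}^J\hat F^{(1)}_{s,j}\hat F^{(2)}_{s,j},$$
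where $p$ and $q$ are as in Definition 1.

---

THEOREM 5.1. (DYNAMIC KERNEL) *After $n\cdot{\rm poly}$ initialization, DARK-L takes amortized time* poly *per update or label change. The size of a sketch and the time for a comparison are* poly. *Consider any $N$ comparisons fixed in advance, each between two snapshots, of the same or of different graphs, that satisfy (2.1). With high probability, all of them satisfy*
$$|\hat k-k(G_1,G_2)|\le\epsilon\|p\|\|q\| .$$
*These bounds do not depend on the number of labels.*

*Proof.* The costs follow from Theorem 4.2 and Lemma 5.1. The random variables $\prod_{j=0}^s\chi_j(\sigma_j)$, indexed by label sequences, are orthonormal. So (2.2) becomes
$$k(G_1,G_2)=\|p\|\|q\|\sum_{s\ge0}(c\lambda_1\lambda_2)^s\,\mathbb E_\chi\big[F_s^{(1)}F_s^{(2)}\big].$$
Here $|F_s^{(i)}|\le1$, and $c\lambda_1\lambda_2\le(1-\delta)(1+\delta/4)^2\le1-\delta/2$.

The terms with $s>s_0$ contribute at most $2\zeta/\delta$ to the sum. For each remaining $s$, Hoeffding's inequality puts the average over the $J$ tables within $\zeta$ of the expectation. Replacing $F$ by $\hat F$ adds at most $2\zeta$. The total error is at most $(2\zeta/\delta+6\zeta/\delta)\|p\|\|q\|=\epsilon\|p\|\|q\|$. □

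### 5.3 Relative Error

THEOREM 5.2. *Suppose $p_i=q_i$, as with uniform probabilities, and the nodes have fixed labels from a set of size $d_n$. Then Theorem 5.1 holds with error $\epsilon\,k(G_1,G_2)$, at $d_n^{O(1)}$ times the cost.*

*Proof.* Split (2.2) according to the first label $\sigma$ and the last label $\sigma'$. Each of the $d_n^2$ parts is either zero or a kernel with the vectors $\Pi_i^\sigma p_i$ and $\Pi_i^{\sigma'}p_i$. Maintain each with accuracy $\epsilon/d_n$.

Put $\mu_\sigma=\|\Pi_1^\sigma p_1\|\|\Pi_2^\sigma p_2\|$. The total error is at most $(\epsilon/d_n)(\sum_\sigma\mu_\sigma)^2\le\epsilon\sum_\sigma\mu_\sigma^2$. The last sum is the term $s=0$ of (2.2), and all the other terms are nonnegative. □

## 6 Limits

Can the dependence on $\epsilon$ and $\delta$ be made logarithmic? Can the norm in (2.1) be replaced by the spectral radius? Either improvement would find triangles in almost quadratic time, which is currently known only if the exponent of matrix multiplication is 2.

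THEOREM 6.1. *Amortized time $N^{o(1)}$ per node and operation for any one of the following tasks would detect a triangle in a $\nu$-node graph in time $\nu^{2+o(1)}$:*

1. *Theorem 4.2 for undirected graphs with $\epsilon=1/N$;*
2. *Theorem 5.1 with $\delta=1/3$ and $\epsilon=1/N$;*
3. *Theorem 5.1 with $\epsilon=1/3$ and $\delta=1/N$;*
4. *Theorem 5.1 with $\epsilon=\delta=1/3$ and spectral radii in place of the norms in (2.1).*

*Proof.* Let $\Gamma$ be the adjacency matrix of the given graph, with $\nu\ge8$. Put $K=4\nu^3$ and $N=100K^3$. Add nodes $a,a'$, joined by an edge of weight $K$. For each neighborhood $X$ of $\Gamma$ in turn, join $a$ to the nodes of $X$ by unit edges, and remove these edges afterwards. This takes $O(\nu^2)$ updates in total. It suffices to decide whether $X$ spans an edge.

Let $x$ be the indicator vector of $X$, and put $\psi(\lambda)=\sum_{j\ge1}x^T\Gamma^jx/\lambda^j$. Since $x^T\Gamma^jx\le\nu^{j+1}$, we have $\psi(\lambda)\le1$ for $\lambda\ge K$. For $\lambda\in[K,2K]$, we have $\psi(\lambda)\ge1/K$ if $X$ spans an edge, and $\psi(\lambda)\le1/2K$ otherwise.

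Eliminating all nodes except $a$ shows that $\rho=\|A\|\ge K$ satisfies $\rho^2=K^2+|X|+\psi(\rho)\le K^2+2\nu$. Relative error $1/N$ in $\rho$ determines $\rho^2$ within $1/5K$, which proves item 1.

Now let $p_1=q_1$ be the indicator vector of $a$, let $G_2$ be one node with a unit loop, and take $c=1/\lambda$. The same elimination gives
$$k(G_1,G_2)=\frac{\lambda^2}{\lambda^2-K^2-|X|-\psi(\lambda)} .$$
The two cases differ by at least $\lambda^2/(2K(\lambda^2-K^2)^2)$. For $\lambda=2K$, the margin $1-\rho/\lambda$ is at least $1/3$, and the gap is at least $2/9K^3>2/N$. For $\lambda^2=K^2+4\nu$, the margin is at least $\nu/\lambda^2\ge1/N$, and the gap is at least $\nu/8\ge1$. This proves items 2 and 3.

For item 4, take two copies of the node set, with arcs from the first to the second given by $\Gamma$. Add unit arcs from a source to the first copy of $X$, and from the second copy of $X$ to a sink. This graph has spectral radius 0. Start at the source, stop at the sink, and take $c=1$. The kernel with $G_2$ is then the integer $x^T\Gamma x$. □

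## 7 Related Work

Earlier work falls into three groups.

**Graph Kernels.** Random walk kernels were developed in [11, 19]. They can be computed in time nearly linear in the size of the product graph [3]. ARK [13] avoids the product graph through low rank factors, and Cheetah [14] tracks these factors over time. Choromanski et al. [9] give unbiased estimators in linear time on sparse graphs. The shared random signs that match labels in Section 5 follow their idea. Iamaletdinov et al. [12] give a Monte Carlo estimator for normalized walks.

**Dynamic Linear Algebra.** The results of [2, 7, 16] allow negative entries, which ours do not, and [2] also maintains an eigenvector. Theorem 4.2 answers the eigenvalue question of [2] for nonnegative symmetric matrices under entry updates in both directions. Stored random walks have been used for dynamic PageRank [5] and for dynamic Schur complements [10]. Peng et al. [15] obtain polylogarithmic time for random walk quantities on undirected expanders, and on fast mixing directed graphs with nearly uniform stationary distribution. Our setting has no given stochastic normalization.

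**Techniques.** Mixing a forward and a backward chain to estimate a matrix product is due to Stahlke [17], who treats fixed matrices. Lemma 3.1 builds such chains online, in the spirit of the exponential potentials used for load balancing [4]. The buckets are the logarithmic method of Bentley and Saxe [6]. Restricting to recently touched nodes comes from dynamic vertex sparsification [8, 10]. Reductions from triangle detection to dynamic problems follow [1]. The parts we believe to be new are the product sampler that never redraws, the invariant (3.1), and the activation of each copy by the copy below it.

## 8 Conclusions

We have shown that random walk kernels can be tracked on evolving graphs without a low rank assumption.

1. **Algorithms.** DARK maintains the labeled kernel, the inverse and the spectral norm in polylogarithmic amortized time.
2. **Analysis.** The error bounds hold for directed and weighted graphs of any rank and degree.
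3. **Limits.** Avoiding a polynomial dependence on $1/\epsilon$ or $1/\delta$ would give almost quadratic triangle detection.

The exponents in our bounds are large, and we make no claim of practical speed. Open questions include worst case update time, updates chosen in response to earlier answers, and labeled kernels under the weaker condition $c\|W\|\le1-\delta$.

## References

[1] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. In *FOCS*, 2014.

[2] D. Adil and T. Saranurak. Decremental $(1+\epsilon)$-approximate maximum eigenvector: dynamic power method. arXiv:2402.17929.

[3] A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In *SODA*, 2019.

[4] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 44(3), 1997.

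[5] B. Bahmani, A. Chowdhury, and A. Goel. Fast incremental and personalized PageRank. arXiv:1006.2880.

[6] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms*, 1(4), 1980.

[7] J. van den Brand, D. Nanongkai, and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. In *FOCS*, 2019.

[8] L. Chen, G. Goranci, M. Henzinger, R. Peng, and T. Saranurak. Fast dynamic cuts, distances and effective resistances via vertex sparsifiers. In *FOCS*, 2020.

[9] K. Choromanski, I. Reid, A. Sehanobish, and A. Dubey. Optimal time complexity algorithms for computing general random walk graph kernels on sparse graphs. arXiv:2410.10368.

[10] D. Durfee, Y. Gao, G. Goranci, and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. In *STOC*, 2019.

[11] T. Gärtner, P. Flach, and S. Wrobel. On graph kernels: hardness results and efficient alternatives. In *COLT*, 2003.

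[12] A. Iamaletdinov, E. Sabitov, and K. Sorokin. Monte Carlo random walk kernel. arXiv:2610.40956.

[13] U Kang, H. Tong, and J. Sun. Fast random walk graph kernel. In *SDM*, 2012.

[14] L. Li, H. Tong, Y. Xiao, and W. Fan. Cheetah: fast graph kernel tracking on dynamic graphs. In *SDM*, 2015.

[15] R. Peng, S. Sachdeva, J. Yang, and Y. Zhao. Fully dynamic random-walk quantities on undirected expanders and $\kappa$-uniform directed graphs. arXiv:2610.17712.

[16] P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. In *FOCS*, 2004.

[17] D. Stahlke. Quantum interference as a resource for quantum speedup. arXiv:1305.2186.

[18] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.

[19] S. V. N. Vishwanathan, N. N. Schraudolph, R. Kondor, and K. M. Borgwardt. Graph kernels. *JMLR*, 11:1201–1242, 2010.
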